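# On a Recursive Jacobi Method: High Relative Accuracy in Nearly Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We develop a deterministic threshold Jacobi method whose pairs are chosen adaptively, by recursively halving the set of indices. Suppose that matrices can be multiplied in $O(n^\omega)$ operations, $\omega>2$, with small normwise error. We prove that the method finds every eigenvalue of a positive definite matrix to relative accuracy $\varepsilon$ in $O(n^\omega\log(n\kappa/\varepsilon))$ floating point operations, with mantissas of $O(\log(n\kappa/\varepsilon))$ bits. Here $\kappa$ bounds the condition number after scaling to unit diagonal, so neither bound depends on the grading of the matrix. The same bounds hold for the eigenvalues of indefinite matrices, and for singular values, when the matrix is given by a rank-revealing decomposition and $\kappa$ refers to its outer factors.

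## 1. INTRODUCTION

Jacobi's method is valued for its accuracy, but its guarantees of speed are weak. Forsythe and Henrici [1] proved convergence for the orderings by rows and by columns. Nazareth [2] treated a class of cyclic orderings obtained by recursively splitting the indices; for later classes see Hari and Begović Kovač [3]. Nazareth showed that in each cycle some rotated element is at least $M(n)>0$ times the largest off-diagonal element at the start. As we shall see, such a fraction is exponentially small for every cyclic ordering. He also remarked that a threshold method [4] would be used in practice. In this paper we place thresholds inside the recursion and let the matrix decide the splitting.

For positive definite $H$, put $\kappa(H)=\|C^{-1}\|$, where $C$ is $H$ scaled symmetrically to unit diagonal. Demmel and Veselić [5] showed that the relative errors in the eigenvalues computed by Jacobi's method are governed by the values of $\kappa$ along the iteration. Detherage and Shah [6] bounded these values for random pivots. Relative accuracy is also attainable for singular values [7] and for indefinite matrices [8], given a factorization with a diagonal middle factor and well conditioned outer factors. All these methods cost at least of order $n^3$.

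Eigensolvers that run in nearly matrix multiplication time are given by Banks, Garza-Vargas, Kulkarni and Srivastava [9], Shah [10] and Sobczyk [11]. Their errors are small relative to $\|H\|$. To guarantee the small eigenvalues they need a precision that grows with the ordinary condition number, which may be arbitrarily large for fixed $\kappa(H)$. Demmel, Luo, Schneider and Wang [12] study a recursive block Jacobi method whose sweeps cost little more than a matrix product; the number of sweeps is a separate question. Fast multiplication has itself been an obstacle to relative accuracy. Drmač [13, Sec. 4.5.1] points out that the accurate singular value algorithm must use cubic multiplication, because the errors of Strassen-like methods do not respect scaling.

We obtain the speed and the accuracy together. Let $2<\omega\le3$ be the exponent of the multiplication routine, and let $N=n(n-1)/2$.

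1. In exact arithmetic, for any symmetric matrix and any fixed $0<\theta<1$, each rotation multiplies the off-diagonal sum of squares by at most $1-\theta/N$. The classical bound, obtained by always rotating the largest element, is $1-1/N$. Halving the sum costs $O(n^\omega)$ operations (Theorem 1).
2. In floating point arithmetic with normwise stable multiplication, a scaled form of the method attains relative accuracy $\varepsilon$ for the positive definite and factored problems above. It uses $O(n^\omega\log(n\kappa/\varepsilon))$ operations and $O(\log(n\kappa/\varepsilon))$ bits of precision, where $\kappa$ is a given bound on the scaled condition numbers (Theorems 2 and 3).

The second result is the main one. We know of no earlier subcubic method with these guarantees.

Section 2 describes the two forms of the method, and Sec. 3 gives the rule for choosing pairs. Convergence and cost are treated in Sec. 4, and accuracy in Sec. 5.

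## 2. THE PLAIN AND SCALED JACOBI METHODS

All matrices are real, $n\ge2$, and $\|\cdot\|$ is the spectral norm. Inequalities between symmetric matrices refer to their quadratic forms. For a set $G$ of indices, $A_G$ is the corresponding principal submatrix. A matrix is *supported on* $G$ if it agrees with the identity outside that submatrix.

We transform a pair of symmetric matrices by

$$A\leftarrow T^TAT,\qquad B\leftarrow T^{-1}BT^{-T}.\tag{1}$$

A *step* on the pair $(i,j)$ is a transformation (1), supported on $\{i,j\}$, which annihilates $a_{ij}$.

In the *plain method*, $A$ is any symmetric matrix, $B=-A$, and $T$ is the usual plane rotation with $|\phi|\le\pi/4$.

In the *scaled method*, $A$ is positive definite with unit diagonal and $B=A^{-1}$. We also carry a nonsingular matrix $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_n)$, which is replaced by $T^T\Delta T$ and must remain diagonal. Steps of this kind go back to Falk and Langemeyer; see also Veselić [14]. Suppose $a_{ij}\neq0$, and name the indices so that $|\delta_j/a_{jj}|\le|\delta_i/a_{ii}|$. Put

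$$\rho=\frac{\delta_j/a_{jj}}{\delta_i/a_{ii}},\qquad a=\frac{a_{ij}}{\sqrt{a_{ii}a_{jj}}},\qquad t=\frac{-2a}{1-\rho+\sqrt{(1-\rho)^2(1-a^2)+(1+\rho)^2a^2}},\tag{2}$$

and let $p=1+2at+t^2$ and $q=1-2\rho at+\rho^2t^2$. On the indices $i,j$ take

$$T=\begin{pmatrix}a_{ii}&0\\0&a_{jj}\end{pmatrix}^{-1/2}\begin{pmatrix}1&-\rho t\\t&1\end{pmatrix}\begin{pmatrix}p&0\\0&q\end{pmatrix}^{-1/2}.\tag{3}$$

We keep $a_{ii}$ and $a_{jj}$ in these formulas because rounding will move them away from 1.

**Fact 1:** The matrix (3) transforms $A_{\{i,j\}}$ into the identity. It keeps $\Delta$ diagonal, with new elements

$$\delta_i'=\delta_i\,\frac{1+\rho t^2}{a_{ii}\,p},\qquad \delta_j'=\delta_j\,\frac{1+\rho t^2}{a_{jj}\,q}.\tag{4}$$

In the formula for $t$, the radicand is at least $2\min(a^2,1-a^2)$ and the denominator is at least $2|a|$. Furthermore

$$|t|\le1,\qquad p,q\ge1-a^2,\qquad 1+\rho t^2\ge(1-|a|)/2 .$$

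Indeed, $t$ is a root of $a+(1-\rho)t-\rho at^2=0$, and the first two assertions follow by multiplication. The denominator is at least $1+|a|-\rho(1-|a|)$. This is at least $2|a|$, and for $\rho<0$ it is at least $1+|a|$, in which case $1+\rho t^2\ge1-|t|\ge(1-|a|)/2$. The remaining bounds are immediate.

When $\Delta>0$, the matrix $\Delta^{1/2}T\Delta'^{-1/2}$ is a plane rotation with $|\tan\phi|=\sqrt\rho\,|t|\le1$. A scaled step is then an ordinary Jacobi rotation of $H=\Delta^{-1/2}A\Delta^{-1/2}$, with the scales stored separately.

**Terminology.**

1. The *weight* of a pair is $\gamma_{ij}=-a_{ij}b_{ij}$. In the plain method it is $a_{ij}^2$. In the scaled method it may have either sign.
2. $\Gamma(G)$ is the sum of the weights of the pairs $i<j$ in $G$, and $\gamma(G)$ is their mean. We write $\Gamma$ for $\Gamma(\{1,\dots,n\})$.

The use of $\Gamma$ with $B=A^{-1}$ as a measure of progress is taken from Detherage and Shah [6].

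**Fact 2:** A transformation (1) supported on $G'\subseteq G$ changes $\Gamma(G)$ and $\Gamma(G')$ by the same amount. In particular, a step on $(i,j)$ lowers $\Gamma$ by $\gamma_{ij}$.

This follows from $2\Gamma(G)=\sum_{i\in G}a_{ii}b_{ii}-\operatorname{tr}(A_GB_G)$. The traces for $G$ and $G'$ are invariant, and so are the diagonal elements outside $G'$.

**Fact 3:** Let $A$ be positive definite and $B=A^{-1}$. Let $C$ be $A$ scaled to unit diagonal, with eigenvalues $\mu_i\le n$. Then

$$2\Gamma=\operatorname{tr}C^{-1}-n=\sum_i\frac{(\mu_i-1)^2}{\mu_i}\ge\frac{\|C-I\|^2}{n}.$$

Thus $\Gamma\ge0$ in both methods.

**Fact 4:** Let $|G|=s\ge3$. Deleting an index $i$ for which $\sum_{j\in G\setminus\{i\}}\gamma_{ij}$ is least does not lower the mean weight.

The least sum is at most $2\Gamma(G)/s$, while the number of pairs is multiplied by $1-2/s$. This is the greedy deletion rule for dense subgraphs [15].

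The following observation explains why we depart from cyclic orderings. It is not needed later.

**Proposition 1.** For every cyclic ordering there is a symmetric matrix with an off-diagonal element equal to 1 for which no rotated element of the first cycle exceeds $2^{-(n-2)/4}$ in modulus.

**Proof.** Let $\{i,j\}$ be the last pair. We may suppose that $m\ge(n-2)/2$ of the other indices are paired with $i$ before they are paired with $j$. Call them $k_1,\dots,k_m$, in the order in which they meet $j$. Let $x_0$ and $e_r$ be the coordinate vectors of $j$ and $k_r$.

We arrange that the pairs $(j,k_r)$ are rotated through $\pm\pi/4$, and that all other pairs before the last have a zero element, and hence angle zero. The $r$th of these rotations replaces $x_{r-1},e_r$ by

$$x_r=(x_{r-1}\pm e_r)/\sqrt2,\qquad y_r=(e_r\mp x_{r-1})/\sqrt2 .$$

Define a symmetric form $f$ with $f(x_0,x_0)=0$ by adjoining one $e_r$ at a time. We require $f(e_r,x_{r-1})=1$ and $f(e_r,e_r)=f(x_{r-1},x_{r-1})$. For $l<r$ we also require the element $(k_l,k_r)$ to vanish when it is reached. This prescribes $f(e_r,v_l)$, where $v_l$ is $e_l$ or $y_l$.

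The vectors $x_l,v_l$ span the same plane as $x_{l-1},e_l$. Hence $x_{r-1},v_1,\dots,v_{r-1}$ is a basis of the span of $x_0,e_1,\dots,e_{r-1}$, and all the requirements can be met.

Take the matrix of $2^{-n}f$, border it with zeros, and set $a_{ij}=a_{ji}=1$. Each element $(i,k_r)$ is still zero when it is reached. The nonzero rotated elements are therefore $2^{-n}$ and, at the last pair, $2^{-m/2}$. $\square$

## 3. THE RECURSIVE THRESHOLD PATTERN

### 3.1. Procedure J

Put $n_l=\lceil n/2^l\rceil$, and let $L$ be the level at which $n_L=2$. Note that $L+2\le n$. Fix $0<\theta<1$.

A *cycle* starts by finding the mean weight $\tau=\Gamma/N$. If $\tau=0$ we are finished. Otherwise we define the thresholds

$$\tau_l=\tau\Big(\theta+\frac{1-\theta}{l+2}\Big),\qquad l=-1,0,\dots,L,\tag{5}$$

so that $\tau=\tau_{-1}>\tau_0>\dots>\tau_L>\theta\tau$. We then call the following procedure at level 0, on the full matrices.

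**PROCEDURE** $J(l,G,A,B;\,W,V)$.

*Comment:* The input consists of a set $G$ of $n_l$ indices and the two principal submatrices on $G$. The output is the product $W$ of the transformations made during the call, and its inverse $V$. The matrix $\Delta$, if present, is global.

**Step A:** If $l=L$, make the step on the pair $G$ and return $W=T$, $V=T^{-1}$. Otherwise set $W=V=I$.

**Step B:** If $\gamma(G)\le\tau_l$, return.

**Step C:** Starting from $G$, delete indices one at a time as in Fact 4, until a set $G'$ of $n_{l+1}$ indices remains.

**Step D:** Call $J$ at level $l+1$ on copies of $A_{G'}$ and $B_{G'}$. Extend its outputs $W',V'$ to $G$ by the identity.

**Step E:** Using matrix multiplication, set
$$A\leftarrow W'^TAW',\qquad B\leftarrow V'BV'^T,\qquad W\leftarrow WW',\qquad V\leftarrow V'V.$$
Go to Step B.

The outputs of successive cycles are multiplied together in the same way.

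### 3.2. Example

Take the plain method with $n=7$ and $\theta=1/2$, so that the sets have sizes 7, 4 and 2. Suppose that the only nonzero elements above the diagonal are $a_{12}=5$, $a_{34}=4$ and $a_{56}=1$. Then $\tau=2$, $\tau_0=3/2$ and $\tau_1=4/3$.

At level 0 the indices 7, 5, 6 are deleted, leaving $\{1,2,3,4\}$ with mean weight $41/6$. The call at level 1 selects and rotates $(1,2)$. Its mean weight is now $16/6$, which still exceeds $\tau_1$, so it goes on to $(3,4)$ and then returns. Only now are the two rotations applied to the full matrix, as a single product. The mean weight has fallen to $1/21$, and the cycle ends.

REMARKS.

1. A transformation supported on $G$ acts on $A_G$ and $B_G$ without reference to other elements. The procedure therefore yields exactly the matrices obtained by applying each step at once to the full matrices. We reason in terms of these full matrices.
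2. The ordering is not cyclic. Within a cycle a pair may be taken several times or not at all.
3. Selecting heavy blocks is the idea of the dynamic ordering of Bečka, Okša and Vajteršic [16]. Accumulating transformations recursively is the idea of [12]. Here a block is reduced only until its mean weight is slightly below the threshold of its caller, and this makes the costs of the levels summable.

## 4. PROOF OF CONVERGENCE

### 4.1. Summary

Arithmetic is exact in this section, and square roots and comparisons count as operations. We show that every call removes an amount of weight nearly proportional to the number of pairs in its set. This limits the number of calls at level $l$ to about $l^24^l$. Each costs about $(n/2^l)^\omega$, so the upper levels dominate.

### 4.2. The Number of Calls

Write $N_l=n_l(n_l-1)/2$. We first check that the thresholds are passed down the recursion.

**Lemma 1.** A call at level $l$ begins with $\gamma(G)\ge\tau_{l-1}$ and ends with $\gamma(G)\le\tau_l$. Every step is made on a pair of weight greater than $\theta\tau$, and the cycle terminates.

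**Proof.** The initial inequality holds at level 0 by the definition of $\tau$. At the other levels it follows from Step B and Fact 4. In particular, a pair reached at level $L$ has weight at least $\tau_{L-1}>\theta\tau$. The final inequality is the test in Step B when $l<L$, and at level $L$ the final weight is zero.

Since $\tau_{l-1}>\tau_l$, no call returns without making a step. Each step lowers the nonnegative number $\Gamma$ by more than $\theta\tau$, so there are finitely many steps and calls. $\square$

Although the weights of individual pairs may be negative, the progress of all the calls can be charged to $\Gamma$.

**Lemma 2.** A cycle contains at most

$$\frac{(l+1)(l+2)}{1-\theta}\cdot\frac N{N_l}\tag{6}$$

calls at level $l$, and it costs $O(n^\omega)$ operations.

**Proof.** By Lemma 1 and Fact 2, a call at level $l$ lowers $\Gamma$ by at least

$$(\tau_{l-1}-\tau_l)N_l=\frac{(1-\theta)\tau N_l}{(l+1)(l+2)}.$$

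Calls at the same level occupy disjoint intervals of time. Also $\Gamma$ starts at $\tau N$, never increases, and remains nonnegative. This proves (6).

Step C takes $O(|G|^2)$ operations if the sums in Fact 4 are updated after each deletion. Charge to each call its own initialization and final test, together with the execution of Steps B–E by its caller. The charge is $O(n_l^\omega)$, since $n_{l-1}\le2n_l$. Now $N/N_l\le2n^2/n_l^2$ and $n_l\le2n/2^l$. The total is therefore

$$O\Big(n^2\sum_{l}(l+2)^2n_l^{\omega-2}\Big)=O\Big(n^\omega\sum_{l\ge0}(l+2)^22^{-(\omega-2)l}\Big)=O(n^\omega).\qquad\square$$

**Theorem 1.** Fix $0<\theta<1$ and a multiplication routine of exponent $2<\omega\le3$. Apply the plain or the scaled method with Procedure $J$, in exact arithmetic, and let $\Gamma_k$ be the value of $\Gamma$ after $k$ steps. Then

$$\Gamma_{k+1}\le(1-\theta/N)\,\Gamma_k .$$

Each cycle costs $O(n^\omega)$ operations and multiplies $\Gamma$ by at most $(1+\theta)/2$. In particular, for $0<\varepsilon\le1/2$, the plain method reduces the off-diagonal norm of any symmetric matrix by the factor $\varepsilon$, and forms the product of its rotations, in $O(n^\omega\log(1/\varepsilon))$ operations.

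**Proof.** During a cycle $\tau\ge\Gamma_k/N$, so the first assertion follows from Lemma 1 and Fact 2. The cycle ends with $\Gamma\le N\tau_0=N\tau(1+\theta)/2$. Lemma 2 gives the cost. $\square$

## 5. PROOF OF RELATIVE ACCURACY

### 5.1. Summary

In the scaled method the grading resides in $\Delta$, which never enters a matrix product. Since $\Gamma$ decreases, all the matrices $A$ remain well conditioned. Every product of consecutive steps is an isometry between the inner products defined by two of them. Measured in these inner products, rounding errors add, and they are not magnified from one level of the recursion to the next.

We make this precise by constructing an *ideal process*, a sequence of exact transformations for which the stored $\Delta$ is correct. We then show that the other stored matrices stay close to it, and that the argument of Sec. 4 survives.

### 5.2. Notation

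We use binary floating point arithmetic with rounding to nearest and unit roundoff at most $u$. There is no overflow or underflow. The multiplication routine takes $O(s^\omega)$ operations on matrices of order $s\ge2$, where $2<\omega\le3$, and for a constant $c_0$ it satisfies

$$\|\mathrm{fl}(XY)-XY\|\le s^{c_0}u\,\|X\|\,\|Y\|\qquad\text{whenever } s^{c_0}u\le1.\tag{7}$$

Demmel, Dumitriu, Holtz and Kleinberg [17] show that such routines exist for every $\omega$ greater than the exponent of matrix multiplication. A result that should be symmetric is made so by copying its upper triangle. A hat denotes a stored quantity.

Let $A$ be positive definite with unit diagonal, let $\kappa\ge\|A^{-1}\|$, and let $0<\varepsilon\le1/2$. Put

$$Z=\frac{n\kappa}{\varepsilon},\qquad K=2n\kappa,\qquad \tau_*=\frac{\varepsilon^2}{8n^3},\qquad R=\frac K{\tau_*}.$$

We run the scaled method with $\theta=1/2$. In (5), $\tau$ is now the computed mean weight, and we stop as soon as a cycle would begin with $\tau\le\tau_*$.

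A quantity is *moderate* if its norm is at most $Z^b$, and *negligible* if its norm is at most $Z^bu$, where $b$ depends only on $c_0$. Only a fixed number of such bounds occur below, and none of their exponents grows with the number of steps or with the level. We take $u=Z^{-c}$, where the constant $c$ is chosen last.

### 5.3. The Error Analysis

We begin by obtaining the initial $B$ from multiplications alone, by the Newton–Schulz iteration.

**Lemma 3.** For $c$ large enough, $A^{-1}$ can be computed with negligible error in $O(n^\omega\log Z)$ operations.

**Proof.** Start with $X=2^{-h}I$, where $n\le2^h\le2n$, and repeat $X\leftarrow X(2I-AX)$. Initially $r=\|I-AX\|\le1-1/K$. An exact iteration squares $I-AX$. As long as $r\le1$ we have $\|X\|\le2\kappa$, so a computed iteration gives $r'\le r^2+\eta$ for a fixed negligible $\eta\ge u$.

Suppose $\eta\le1/(4K)$. While $r\ge1/2$ we have $1-r'\ge\frac54(1-r)$, and afterwards $r'\le r/2+\eta$. Thus $r\le3\eta$ after $O(\log Z)$ iterations, and then $\|X-A^{-1}\|\le3\kappa\eta$. $\square$

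The next lemma concerns the only part of the iteration that touches $\Delta$. Its bounds do not depend on $\Delta$.

**Lemma 4.** Suppose a step is computed from a stored $2\times2$ block $\hat A$ whose eigenvalues lie in $[1/(2K),2K]$ and whose off-diagonal element has modulus at least $\tau_*/(4K)$. For $c$ large enough there is a matrix $T$ such that $T^T\Delta T$ is *exactly* the new stored $\Delta$, the matrices $T$ and $T^{-1}$ are moderate, and

$$\hat W-T,\qquad \hat V-T^{-1},\qquad T^T\hat AT-I$$

are negligible.

**Proof.** The indices are named by comparing the computed quotients, so the computed $\rho$ lies in $[-1,1]$. It is the exact value of $\rho$ for a block $\tilde A$ obtained from $\hat A$ by a relative change $O(u)$ in $a_{jj}$. Let $\tilde T,\tilde\delta_i',\tilde\delta_j'$ be the exact results of (2)–(4) for $\tilde A$.

By hypothesis, $1/|a|$ and $1/(1-|a|)$ are moderate. Given $\rho$, a fixed number of operations produces $\tilde T$, its inverse, and the two fractions in (4). By Fact 1 all the intermediate quantities are moderate, and so are the reciprocals of all divisors and radicands. (The number $\rho$, which may be very small, is never a divisor.) These results are therefore computed with negligible absolute error.

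The fractions in (4) also have moderate reciprocals. Hence the new stored elements of $\Delta$ are $\tilde\delta_i'(1+e_i)$ and $\tilde\delta_j'(1+e_j)$, with $e_i,e_j$ negligible. Take $T=\tilde T\operatorname{diag}(\sqrt{1+e_i},\sqrt{1+e_j})$. Since $\tilde T^T\tilde A\tilde T=I$, all the assertions follow. $\square$

Let $T_k$ be the matrix supplied by Lemma 4 for the $k$th step, extended by the identity. The ideal process is

$$A_0=A,\qquad A_k=T_k^TA_{k-1}T_k,\qquad B_k=A_k^{-1}.$$

Weights now refer to this process, to which Facts 2–4 apply, except that a step may leave a small weight on its pair. We call the computation *regular* up to a given moment if, so far,

(i) every step has satisfied the hypothesis of Lemma 4 and has lowered $\Gamma$ by at least $\tau_*/4$;

(ii) the diagonal elements of every $A_k$ lie in $[1/2,2]$;

(iii) every completed call has made a step.

Since $0\le\Gamma_k\le\Gamma_0\le n\kappa/2$, a regular computation has made at most $R$ steps and completed at most $nR$ calls. Moreover

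$$\|A_k\|\le2n\le K,\qquad \|B_k\|\le\operatorname{tr}B_k\le2(n+2\Gamma_k)\le2\operatorname{tr}A^{-1}\le K.\tag{8}$$

A direct normwise estimate would lose a power of $K$ at every level of the recursion. The following lemma avoids that loss.

**Lemma 5.** For $c$ large enough, as long as the computation is regular, every stored matrix $A$, $B$, $W$ or $V$ differs negligibly from its ideal value at the time it was formed. The bound is the same at all times and levels.

**Proof.** 1. Let $W=T_{k+1}\cdots T_m$, and extend the stored $\hat W$ to order $n$ by the identity. Put

$$e(\hat W)=\|A_k^{1/2}(\hat W-W)A_m^{-1/2}\|.$$

By (8) this is within a factor $K$ of $\|\hat W-W\|$. Since $W^TA_kW=A_m$, the matrix $A_k^{1/2}WA_m^{-1/2}$ is orthogonal. In particular $\|W\|\le K$, and $\|\hat W\|\le2K$ if $e(\hat W)\le1$.

Let $\hat W_1,\hat W_2$ represent consecutive products, with errors $e_1,e_2\le1$. Orthogonality and (7) give

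$$1+e\big(\mathrm{fl}(\hat W_1\hat W_2)\big)\le(1+e_1)(1+e_2)+4K^3n^{c_0}u\le(1+e_1)(1+e_2)(1+\eta).$$

Here $\eta$ is a fixed negligible number, which by Lemma 4 may be taken to bound the error of a single step as well.

A stored product is built from at most $R$ steps and $nR$ multiplications, each entering once. If $4nR\eta\le1$, induction gives

$$e(\hat W)\le(1+\eta)^{2nR}-1\le4nR\eta .$$

The same argument applies to $V$, with the error $\|A_m^{1/2}(\hat V-W^{-1})A_k^{-1/2}\|$.

2. Say that a stored copy $\hat A$ of $(A_k)_G$ has error at most $e$ if

$$(1-e)(A_k)_G\le\hat A\le(1+e)(A_k)_G.$$

This relation passes to principal submatrices with the same $e$, so the copying in Step D loses nothing. It is also preserved by exact congruence with the ideal $W'$.

If $e\le1$, then $\|\hat A\|\le2K$. By part 1 and (7), the result of Step E then differs from $W'^T\hat AW'$ in norm by at most a fixed negligible $\eta'$. The new ideal submatrix has least eigenvalue at least $1/K$, so $e$ increases by at most $K\eta'$.

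Every stored copy descends from the input through at most $nR$ updates. Hence $e\le nRK\eta'$, which is at most 1 for large $c$.

3. The matrices $(B_k)_G$ also have their eigenvalues in $[1/K,K]$. The argument of part 2 applies to them, with $V'^T$ in place of $W'$ and with the initial error of Lemma 3. $\square$

It remains to show that errors of this size cannot mislead the procedure. The gaps between the thresholds provide the margin.

**Lemma 6.** For $c$ large enough the computation is regular throughout. It stops after $O(\log Z)$ cycles, each of cost $O(n^\omega)$.

**Proof.** By Lemma 5 there is a fixed negligible $\nu$ with the following properties, valid as long as the computation is regular.

(a) The stored matrices and the computed mean weights have errors at most $\nu$. The test in Step B is decided correctly unless $|\gamma(G)-\tau_l|\le\nu$.

(b) Step C gives $\gamma(G')\ge\gamma(G)-\nu$. Indeed, at each of fewer than $n$ deletions the sum belonging to the deleted index exceeds the least sum negligibly.

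(c) If Lemma 4 applies to the next step, then afterwards its pair has weight of modulus at most $\nu$, and its two diagonal elements are within $\nu$ of 1. Indeed, the new $2\times2$ block of $A$ differs negligibly from $I$, and the new block of $B$ is moderate.

Choose $c$ so that the conditions of the preceding lemmas hold and

$$\nu\le\frac{\tau_*}{12n^2K}.\tag{9}$$

In every cycle $\tau>\tau_*$, and so $\tau_{l-1}-\tau_l\ge\tau/(2n^2)\ge6\nu$.

1. Suppose the computation is regular when a call at level $l$ begins. By (a) and (b), at that moment $\gamma(G)\ge\tau_{l-1}-2\nu>\tau_l+\nu$. If $l<L$, the call therefore does not return at its first test. This preserves (iii).

If $l=L$, the pair has weight greater than $\tau_*/2$. By (8), its element in $A$ has modulus at least $\tau_*/(2K)$. By (a), (8) and (9), the stored block satisfies the hypothesis of Lemma 4. By (c) and Fact 2, the step lowers $\Gamma$ by at least $\tau_*/2-\nu\ge\tau_*/4$, and it preserves (ii). Thus regularity is never lost, and the computation terminates.

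2. A call at level $l$ ends with $\gamma(G)\le\tau_l+\nu$. It therefore lowers $\Gamma$ by at least $(\tau_{l-1}-\tau_l)N_l/2$. At the start of the cycle $\Gamma\le2N\tau$. The bound (6) is thus at most quadrupled, and the cycle costs $O(n^\omega)$ as in Lemma 2.

3. The next value of $\tau$ is at most $\tau_0+2\nu\le4\tau/5$. The first value is at most $K$, so there are $O(\log(K/\tau_*))=O(\log Z)$ cycles. $\square$

We can now state the result for the scaled method itself.

**Theorem 2.** Assume the arithmetic of Sec. 5.2. There is a constant $c$, depending only on the multiplication routine, with the following property. Let $A$ be positive definite with unit diagonal, and let $\Delta$ be any nonsingular diagonal matrix, both with floating point elements. Let $\kappa\ge\|A^{-1}\|$ and $0<\varepsilon\le1/2$ be given, and suppose $u\le(\varepsilon/(n\kappa))^c$.

Then the scaled method returns, in $O(n^\omega\log(n\kappa/\varepsilon))$ operations, a diagonal matrix $\Lambda$ and matrices $\hat W,\hat V$ such that, for some nonsingular $W$,

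$$W^T\Delta W=\Lambda,\qquad\|W^TAW-I\|\le\varepsilon,\qquad\|\hat W-W\|\le\varepsilon,\qquad\|\hat V-W^{-1}\|\le\varepsilon.$$

**Proof.** Let $W$ be the product of all the $T_k$, and let $\Lambda$ be the final stored $\Delta$. The equation follows from Lemma 4, the last two inequalities from Lemma 5, and the cost from Lemmas 3 and 6.

On termination $\Gamma\le N(\tau_*+\nu)\le n^2\tau_*$. Let $C$ be $W^TAW$ scaled to unit diagonal. Fact 3 gives $\|C-I\|^2\le2n^3\tau_*=\varepsilon^2/4$. By property (c), the diagonal elements of $W^TAW$ are within $\nu$ of 1. Hence $\|W^TAW-C\|\le n\nu\le\varepsilon/2$. $\square$

Our main theorem follows by choosing $A$ and $\Delta$ suitably.

**Theorem 3.** Assume the arithmetic of Sec. 5.2, with $u\le(\varepsilon/(n\kappa))^{c'}$, where $0<\varepsilon\le1/2$, the bound $\kappa$ is given, and $c'$ depends only on the multiplication routine. Each of the following can be done deterministically, from floating point data, in $O(n^\omega\log(n\kappa/\varepsilon))$ operations.

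(a) Let $H$ be positive definite of order $n$, with $\kappa(H)\le\kappa$. One can compute a diagonal $M$ and a matrix $\hat U$ such that, for some orthogonal $U$,

$$\|\hat U-U\|\le\varepsilon,\qquad(1-\varepsilon)\,UMU^T\le H\le(1+\varepsilon)\,UMU^T.$$

(b) Let $H=XDX^T$ be given in factored form, where $X$ is $n\times r$ of rank $r$, $\kappa(X^TX)\le\kappa$, and $D$ is any nonsingular diagonal matrix. One can compute a diagonal $M$ and a matrix $\hat Q$ such that, for some $n\times r$ matrix $Q$,

$$H=QMQ^T,\qquad\|Q^TQ-I\|\le\varepsilon,\qquad\|\hat Q-Q\|\le\varepsilon.$$

In (a) and (b), the nonzero eigenvalues of $H$ are $m_i(1+\varepsilon_i)$, where the $m_i$ are the diagonal elements of $M$ and $|\varepsilon_i|\le\varepsilon$.

(c) Let $S=XDY^T$ be given in factored form, with $D$ as in (b) and with both $X$ and $Y$ satisfying the hypothesis on $X$ there. One can compute all nonzero singular values of $S$ with relative error at most $\varepsilon$.

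**Proof.** In (a) and (b) we apply Theorem 2 with $2\kappa$ and $\varepsilon'=\varepsilon/(8n)$ in place of $\kappa$ and $\varepsilon$; a problem of order 1 needs no iteration. In each case $A$ is the computed value of a matrix $A'$, with its diagonal set to 1. Both $A$ and $A'$ will differ negligibly from the exactly scaled matrix in the definition of $\kappa(\cdot)$. For large $c'$ it follows that $\|A^{-1}\|\le2\kappa$, that $\|W\|^2\le4\kappa$, and that

$$\|W^TA'W-I\|\le2\varepsilon'.\tag{10}$$

We let $M$ be the rounded value of $\Lambda^{-1}$.

(a) Take $\delta_i=\mathrm{fl}(1/h_{ii})$ and $A'=\Delta^{1/2}H\Delta^{1/2}$. The matrix $U=\Delta^{1/2}W\Lambda^{-1/2}$ is exactly orthogonal, and

$$U^THU=\Lambda^{-1/2}(W^TA'W)\Lambda^{-1/2}.$$

With (10), this gives the two-sided inequality.

To compute $U$, use also $U=U^{-T}$. With $r_{ij}=\sqrt{\delta_i/\Lambda_{jj}}$ we have

$$U_{ij}=r_{ij}W_{ij}=r_{ij}^{-1}(W^{-1})_{ji}.$$

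Evaluate the first expression from $\hat W$ if $r_{ij}\le1$, and the second from $\hat V$ otherwise. Each element then has error at most $2\varepsilon'$, so $\|\hat U-U\|\le\varepsilon$. The assertion about eigenvalues follows from the minimax principle.

(b) Let $x_i$ be the columns of $X$, and let $\delta_i$ be the computed value of $1/(d_i\|x_i\|^2)$. Let $X'$ have the columns $\sqrt{d_i\delta_i}\,x_i$, which have length $1+O(nu)$, and take $A'=X'^TX'$. Since $\Delta^{-1}=W\Lambda^{-1}W^T$, we have exactly

$$H=X'\Delta^{-1}X'^T=(X'W)\Lambda^{-1}(X'W)^T.$$

Take for $Q$ the matrix $X'W$, with its columns multiplied by factors $1+O(u)$ to absorb the rounding of $M$. By (10), $\|Q^TQ-I\|\le\varepsilon$. The computed product of $X'$ and $\hat W$ differs from $Q$ by at most $\|X'\|\varepsilon'$ plus a negligible amount, and so by at most $\varepsilon$.

The nonzero eigenvalues of $H$ are those of $(Q^TQ)^{1/2}M(Q^TQ)^{1/2}$. Ostrowski's theorem [18, Theorem 4.5.9] states that congruence by a nonsingular $F$ multiplies each ordered eigenvalue by a number between the extreme eigenvalues of $F^TF$. This gives the assertion.

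(c) Scale the columns of $X$ and $Y$ by powers of 2 so that their lengths lie in $[1/2,2]$, and adjust $D$ accordingly. This involves no rounding. Then

$$\begin{pmatrix}0&S\\S^T&0\end{pmatrix}=P\begin{pmatrix}D/2&0\\0&-D/2\end{pmatrix}P^T,\qquad P=\begin{pmatrix}X&X\\Y&-Y\end{pmatrix}.$$

The least singular value of $P$ is at least $(2\kappa)^{-1/2}$, and its columns have length at most $2\sqrt2$. Hence $\kappa(P^TP)\le16\kappa$. The positive eigenvalues of the matrix on the left are the nonzero singular values of $S$. Apply (b) with accuracy $\varepsilon/2$. $\square$

We close with two comments. First, Theorem 3 also determines the eigenvectors in terms of relative gaps. Let $Hx=\lambda x$ with $\lambda\ne0$. In case (a), write $x=Uy$ and $U^THU=M^{1/2}(I+F)M^{1/2}$. In case (b), write $x=Qy$ and $Q^TQ=I+F$. Since $\|F\|\le\varepsilon$, the eigenvalue equation gives, respectively,

$$\sum_j\frac{(\lambda-m_j)^2}{\lambda m_j}\,y_j^2\le2\varepsilon^2\|y\|^2,\qquad\sum_j\frac{(\lambda-m_j)^2}{m_j^2}\,y_j^2\le\varepsilon^2\|y\|^2 .$$

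Second, we have not tried to make $c'$ small, and the result concerns the order of the cost and of the precision. We have not shown that the method achieves an error linear in $\kappa u$ without lengthening the mantissa by a constant factor.
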